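# Dworkin's Paradox: Coordination Thresholds at One Half and at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Baek–Choi–Kim model of Dworkin's paradox, each person's welfare is repeatedly updated according to how well the current distribution of welfare matches her preferred one. We ask how soon this process settles. Consider an irreducible society of $N\ge3$ persons with fixed preferences, in which a fraction $\mu\in(0,1)$ are egalitarians and the rest are arbitrary. We study the worst-case Hellinger distance from the stable distribution after $t$ simultaneous updates. From an equal start, it does not tend to zero if $\mu<1/2$. It is of order $1/t$ if $1/2\le\mu<(\sqrt5-1)/2$, and it decays exponentially, with ratio $\sqrt{1-\mu}/\mu$, for larger $\mu$. For $\mu\ge1/2$ our upper and lower bounds match up to absolute constants. From an arbitrary start, the worst-case distance tends to zero only above the golden fraction, and a transient of about $\log_2\log_2N$ rounds can occur. One half is also the threshold below which one person can shift the outcome macroscopically.

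## Introduction

### Background

Dworkin [1] doubted that equality of welfare could be implemented among people who hold conflicting views on distribution, since the fulfillment of those views is itself part of their welfare. Baek, Choi and Kim [2] turned this circularity into an eigenvalue problem. They showed that the egalitarian preference is a strict Nash equilibrium. They also argued that the official who coordinates the society is almost dispensable: if everyone's welfare is public, repeated adjustment reaches the self-consistent distribution by itself. This argument rests on the Perron–Frobenius theorem and gives no bound on the time required.

We determine when such a bound exists. The adjustment is a power iteration for a nonsymmetric matrix that may be arbitrarily close to reducible, and the usual estimates do not cover it uniformly. Birkhoff's contraction ratio [3] tends to one in our examples. The bound of Haveliwala and Kamvar on the second eigenvalue of the Google matrix [4] uses a common component in every row, whereas here some rows are entirely unconstrained. Mehta and Schulman [5] relate the spectral gap of a nonnegative matrix to its edge expansion, but in our middle regime there is no uniform gap. Gap-free analyses of the power method such as [6] estimate eigenvalues of symmetric matrices. Critical fractions of committed agents and convergence times with stubborn agents are familiar in opinion dynamics [7, 8]. Those agents hold their state fixed, while an egalitarian's welfare moves with everyone else's.

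We know of no earlier convergence rate for the model of [2]. The linear algebra we borrow is classical: Perron–Frobenius theory, Schur triangularization and Wielandt's rank-one deflation [9, 10].

### Model

We use the model of [2]. Person $i$ has a preference $\mathbf v_i$, which is a probability vector on the $N$ persons. The affinity of two distributions is $\rho(\mathbf p,\mathbf q)=\sum_j\sqrt{p_jq_j}$, and the welfare distribution evolves by

$$r_i(t+1)\propto\rho(\mathbf v_i,\mathbf r(t))^2,\qquad \sum_i r_i(t+1)=1 .$$

Thus the vector $\sqrt{\mathbf r}$ is multiplied by $\mathcal W=(\sqrt{v_{ij}})$ and then normalized.

Let $N\ge3$ and $1\le m<N$. A set $E$ of $m$ persons are egalitarians, with $\mathbf v_i=(1/N,\dots,1/N)$. The remaining set $F$ may hold any preferences, including the egalitarian one. Write

$$\mu=m/N,\qquad \nu=1-\mu,\qquad \mu_*=(\sqrt5-1)/2,\qquad \kappa=\min\{1,\sqrt\nu/\mu\}.$$

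Then $\kappa<1$ exactly when $\mu>\mu_*$. The case $\mu=\mu_*$ cannot occur, because $\mu$ is rational.

As in [2], we assume that $\mathcal W$ is irreducible. It has a positive diagonal entry, so it is primitive, and $\mathbf r(t)$ tends to a unique stable distribution $\mathbf r_p$. We measure the error by the Hellinger distance $D=\sqrt{2-2\rho}$.

For given $N$ and $m$, let $\Delta_{\rm eq}(t)$ be the supremum of $D(\mathbf r(t),\mathbf r_p)$ over all irreducible societies started from equal shares. Let $\Delta_{\rm all}(t)$ be the supremum when the start is also arbitrary. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## Results

### Two thresholds

Put

$$\Gamma_t=\frac{\kappa^{t+1}}{1+\kappa+\dots+\kappa^t}.$$

This equals $1/(t+1)$ for $\mu<\mu_*$. For $\mu<1/2$, also put

$$n=\lfloor (N-m)/2\rfloor,\qquad \beta=\sqrt{n/N},\qquad \delta_0=\tfrac13(1-\mu/\beta).$$

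Here $n\ge m/2$ and $N>2m$, so $\beta>\mu$ and $\delta_0>0$. For fixed $\mu<1/2$, the number $\delta_0$ has a positive limit as $N\to\infty$.

**Result 1 (equal start).** For every $t\ge0$:

- (a) If $\mu\ge1/2$, then $\Gamma_t/4\le\Delta_{\rm eq}(t)\le C\,\Gamma_t$.
- (b) If $\mu<1/2$, then $\Delta_{\rm eq}(t)\ge\delta_0$.

**Result 2 (arbitrary start).** Let $L=\lceil\log_2\log_2N\rceil$.

- (a) If $\mu<\mu_*$, then $\Delta_{\rm all}(t)\ge\sqrt\nu-\mu>0$ for every $t$.
- (b) If $\mu>\mu_*$, then $\Delta_{\rm all}(L+1+k)\le24\kappa^k/(1-\kappa)$ for every $k\ge0$.
- (c) If $\mu>\mu_*$ and $0\le t\le\log_2\log_2N-\log_2\log_2(1000/\nu)$, then $\Delta_{\rm all}(t)\ge1/3$.

**Result 3 (individual influence).** Compare two irreducible societies with the same set $E$.

- (a) If $\mu\ge1/2$ and they differ in at most $k$ preferences, their stable distributions are within distance $C(k/N)^{1/12}$.
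- (b) If $\mu<1/2$, they can differ in one preference and have stable distributions at distance at least $\delta_0$.

### Basic estimates

For $f\in\mathbb R^N$, let $\langle f\rangle=N^{-1}\sum_if_i$. Norms $\|f\|_p$ are taken with respect to this average, and $\|f\|=\|f\|_2$. If $f\propto\sqrt{\mathbf r}$ and $g\propto\sqrt{\mathbf r'}$ with positive factors, then

$$D(\mathbf r,\mathbf r')=\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\max(\|f\|,\|g\|)}.\tag{1}$$

Set $T=\mathcal W/\sqrt N$. Then $(Tf)_i=\langle K_if\rangle$, where $K_i=\sqrt{N\mathbf v_i}\ge0$ has norm one. Consequently

$$\|Tf\|_\infty\le\|f\|,\qquad Tf=\langle f\rangle\ \text{ on }E.\tag{2}$$

Let $T\pi=\lambda\pi$ be the Perron equation, normalized by $\pi=1$ on $E$. Write $\pi_F=\pi1_F$ and $\eta=\langle\pi_F\rangle>0$. By (2), $\lambda=\langle\pi\rangle=\mu+\eta$ and $\|\pi\|^2\le\lambda\|\pi\|_\infty\le\|\pi\|$. Hence

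$$\mu<\lambda\le\|\pi\|\le1,\qquad \pi\le1/\lambda.\tag{3}$$

Let $P=T/\lambda$, and let $V$ be the space of vectors vanishing on $E$. Define operators $B$ and $R$ on $V$ by

$$Pf=Bf+\lambda^{-1}\langle f\rangle1_E=Rf+\lambda^{-1}\langle f\rangle\pi\qquad(f\in V).\tag{4}$$

Thus $B\ge0$ is the block of $P$ on $F$, and $R$ is a Wielandt deflation of $P$. The range of $P$ lies in $\mathbb R\pi\oplus V$. So the eigenvalues of $P$ are $1$, those of $R$, and zeros. By primitivity, $R$ has spectral radius below one.

For $i\in F$ we have $(Rf)_i=\lambda^{-1}\langle(K_i-\pi_i)f\rangle$ and $\|(K_i-\pi_i)1_F\|^2\le1+\nu\pi_i^2$. By (3), $\langle\pi_F^2\rangle\le\eta/\lambda$. Summing over $i$ bounds the Frobenius norm:

$$\|R\|_{\rm Fr}^2\le\frac{\nu}{\lambda^2}\Big(1+\frac\eta\lambda\Big)\le\frac{\nu}{\lambda\mu}\le\frac\nu{\mu^2}.\tag{5}$$

In particular, every other eigenvalue of $\mathcal W$ has modulus at most $\kappa$ times the Perron root.

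Our examples are simplest when they are reducible. To make one irreducible, mix every preference with weight $\epsilon$ of the egalitarian preference, and let $\epsilon\to0$. For fixed $t$, the state $\mathbf r(t)$ is continuous in the preferences. Every limit point of the normalized Perron vectors is a nonnegative eigenvector for the spectral radius of the limiting matrix. So a reducible example gives a valid lower bound whenever that eigenvector is unique up to scale.

### One faction

Let all members of $F$ share a preference $\mathbf h$ supported on $F$, and put $b=N^{-1/2}\sum_j\sqrt{h_j}$. By continuity, $b$ can take any value in $[N^{-1/2},\sqrt\nu]$. Every vector in the range of $T$ is constant on $E$ and on $F$, and $T$ acts on the two values by

$$\begin{pmatrix}\mu&\nu\\0&b\end{pmatrix}.$$

Suppose that $\mu\ge1/2$. Since $N\ge3$, we have $\mu\ge N^{-1/2}$, so we may take $b=\kappa\mu$. The only eigenvector for the spectral radius $\mu$ is $1_E$. The vector $\mu^{-t}T^t1$ equals $\kappa^t$ on $F$. On $E$ it equals

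$$1+(\nu/\mu)(1+\dots+\kappa^{t-1})\le2(1+\dots+\kappa^t).$$

After normalization, its part on $F$ therefore has norm at least $\sqrt\nu\,\kappa^t/[2(1+\dots+\kappa^t)]$. Since $\sqrt\nu\ge\kappa/2$, this proves the lower bound in Result 1(a). It also shows that the eigenvalue ratio $\kappa$ cannot be improved when $\mu\ge1/2$.

Suppose instead that $\mu<\mu_*$, and take $b=\sqrt\nu>\mu$. The starting vector $1_E$ never changes direction. The dominant eigenvector has the values $(\nu,\sqrt\nu-\mu)$. Its norm is at most $\sqrt\nu$, and its part on $F$ has norm $\sqrt\nu(\sqrt\nu-\mu)$. This proves Result 2(a).

### Two factions

Let $\mu<1/2$. Choose disjoint sets $A,A'\subset F$ of size $n$, whose members prefer equal division within their own set. If one person is left over, she prefers equal division within $A\cup A'$.

The spectral radius of $T$ is $\beta$, and its eigenspace is spanned by two vectors $\pi_A$ and $\pi_{A'}$. The first equals $1$ on $A$, $0$ on $A'$, $1/\sqrt2$ at the leftover person, and some $x\le2\beta^2/(\beta-\mu)$ on $E$. The second is its mirror image. Therefore

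$$\|\pi_A-\pi_{A'}\|=\sqrt2\,\beta,\qquad \|\pi_A\|^2=\|\pi_{A'}\|^2\le2\beta^2+\mu x^2\le\frac{4\beta^4}{(\beta-\mu)^2}.$$

The corresponding distributions are at distance at least $(1-\mu/\beta)/\sqrt2>2\delta_0$.

Now let one member of $A'$ move a weight $\delta>0$ of her preference uniformly onto $A$. The block on $A'$ then has spectral radius below $\beta$, so $\beta$ becomes a simple eigenvalue. Normalize its eigenvector to equal $1$ on $A$. Averaging the eigenvalue equation over $A'$ shows that the mean value there is

$$\frac{\sqrt\delta}{1-\sqrt{1-\delta}},$$

which diverges as $\delta\to0$. The direction of this eigenvector thus tends to that of $\pi_{A'}$. The same concession by a member of $A$ gives $\pi_A$ instead.

At any fixed time, the trajectories of the two perturbed societies approach the same point as $\delta\to0$. The triangle inequality gives Result 1(b).

For Result 3(b), fix a small $\delta$. Mix the unperturbed society and both perturbed ones with the same, much smaller, $\epsilon$. The last two have stable distributions more than $2\delta_0$ apart, and each differs from the first in one preference. One of these two comparisons proves the claim.

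### Egalitarians above the golden fraction

Let $\mu>\mu_*$, and let $y_t=T^t\sqrt{\mathbf r(0)}$ for an arbitrary start. The ratio $\omega_t=\|y_t\|/\|y_t\|_1$ is at most $\sqrt N$. By (2),

$$\|y_{t+1}\|^2\le\|y_t\|\,\|y_{t+1}\|_1,\qquad \|y_{t+1}\|_1\ge\mu\|y_t\|_1 .$$

Thus $(\mu\omega_{t+1})^2\le\mu\omega_t$, and so $\omega_L\le\sqrt2/\mu\le3$. Rescale $y_{L+1}$ to a vector $z$ that equals $1$ on $E$. By (2), $0\le z\le3$. Hence $z=\pi+d$ with $d\in V$ and $\|d\|\le3$.

Let $\ell\ge0$ be the linear functional with $\ell P=\ell$ and $\ell(1_E)=1$. By (2), $\|B\|\le\sqrt\nu/\lambda\le\kappa$. By (4), $\ell(f)=\ell(Bf)+\lambda^{-1}\langle f\rangle$ for $f\in V$. So $\ell$ has norm at most $2/(1-\kappa)$ on $V$. Since $P^kz$ is constant on $E$,

$$1\le\ell(z)=\ell(P^kz)\le\frac{4\|P^kz\|}{1-\kappa}.$$

Finally, $P^kz$ differs from a positive multiple of $\pi$ by $R^kd$, and $\|R^kd\|\le3\kappa^k$ by (5). Equation (1) gives Result 2(b).

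### Transient behavior

The first $L$ rounds are needed, up to an additive term depending on $\mu$. Take $t$ as in Result 2(c), so that $a=N^{-2^{-t}}\le\nu/1000$. Define

$$n_0=1,\qquad n_{j+1}=\lceil2\sqrt{n_jN}\rceil,\qquad \alpha_j=n_j/N.$$

Then $2\sqrt{\alpha_j}\le\alpha_{j+1}\le3\sqrt{\alpha_j}$, which gives $\alpha_j\le9N^{-2^{-j}}$. In particular $\sum_{j\le t}\alpha_j\le18a\le\nu$, so $F$ contains disjoint groups $G_0,\dots,G_t$ of these sizes.

The person in $G_0$ wants everything for herself. The members of $G_{j+1}$ prefer equal division within $G_j$. Everyone else is egalitarian. Start from $y_0=1_{G_0}$.

The masses $Q_j(k)=\langle y_k1_{G_j}\rangle$ satisfy

$$Q_0(k+1)=N^{-1/2}Q_0(k),\qquad Q_{j+1}(k+1)=\frac{\alpha_{j+1}}{\sqrt{\alpha_j}}\,Q_j(k).$$

Put $\phi_j=Q_j(j)$. Then $\phi_{j+1}\ge2\phi_j$. Also $Q_j(k)\le\phi_j$ for $j\le k$, and $Q_j(k)=0$ for $j>k$. At time $k$, the groups thus carry mass at most $2\phi_k$, and everyone else carries at most $\|y_{k-1}\|_1$. Induction gives $\|y_k\|_1\le4\phi_k$ for $k\le t$.

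Since $\|y_t\|\ge\phi_t/\sqrt{\alpha_t}$, the affinity of $\mathbf r(t)$ with the equal distribution is

$$\|y_t\|_1/\|y_t\|\le4\sqrt{\alpha_t}\le12\sqrt a<1/4 .$$

This remains true after a sufficiently small irreducible perturbation. By (3), the affinity of $\mathbf r_p$ with the equal distribution is $\lambda/\|\pi\|\ge\mu>0.6$. By the Cauchy–Schwarz inequality, the two affinities differ by at most $D(\mathbf r(t),\mathbf r_p)$. This proves Result 2(c).

### Egalitarians as half of the society

The upper bound in Result 1(a) is the main step, and it is derived in the Appendix. The idea is that for $\mu\ge1/2$, Eq. (5) leaves room for at most two slowly decaying modes. The set $F$ is then too small for a very slow mode to have large positive and negative parts that cancel in the egalitarians' average. A deviation that persists therefore accumulates along $\pi$, and normalization reduces it like $1/t$.

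The Appendix also gives $\|P^t\|\le C(t+1)^2$ and $P^t1\ge\lambda\pi$. These imply Result 3(a), as follows.

Let $T$ and $T'$ differ in at most $k\ge1$ rows, and let their Perron roots satisfy $\lambda\ge\lambda'$. We have $\|T-T'\|\le\sqrt{2k/N}$. For $t\ge1$, telescoping gives

$$\|T^t1-T'^t1\|\le\sum_{j<t}\|T^j\|\,\|T-T'\|\,\|T'^{\,t-1-j}\|\le C\lambda^tt^5\sqrt{k/N},$$

while $\|T^t1\|\ge c\lambda^t$. By (1) and Result 1(a),

$$D(\mathbf r_p,\mathbf r_p')\le C/t+Ct^5\sqrt{k/N}.$$

Taking $t=\lceil(N/k)^{1/12}\rceil$ proves the claim.

## Discussion

These results show how far the convergence argument of [2] can be strengthened. If at least half of the people are egalitarian, public information brings a society from equal shares to within distance $\varepsilon$ of its stable distribution in $O(1/\varepsilon)$ rounds. This holds for every population size and whatever the others want. With fewer than half, no deadline works for all preferences, and an arbitrarily small concession by one person can decide which of two factions is left with almost nothing. The golden fraction is needed for a uniform exponential rate, and for any guarantee that ignores the initial distribution.

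The thresholds come from the square roots in the affinity. The egalitarians alone reproduce their amplitude by a factor $\mu$ per round, while a closed faction of relative size $\alpha$ achieves $\sqrt\alpha$. One faction can match the egalitarians when $\mu^2\le1-\mu$, and two can when $2\mu^2\le1-\mu$. The upper bounds show that no more elaborate pattern of preferences moves either threshold.

All these statements concern the worst case under fixed preferences and simultaneous updates. Each individual irreducible society still converges exponentially at its own rate. We do not claim that the exponent $1/12$ in Result 3 is optimal.

## Appendix: derivation of the upper bound

Assume throughout that $\mu\ge1/2$, and define

$$\gamma=1-\frac{\nu}{2\lambda^2}.$$

Since $\nu\le2\mu^2$ and $\eta/\lambda\le1/2$, we have $1>\gamma\ge1-(\mu/\lambda)^2\ge3\eta/(2\lambda)>0$. Equation (5) and the row estimate before it give

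$$\|R\|_{\rm Fr}^2\le2(1-\gamma)(1+2\gamma/3)\le2(1-\gamma/3),\qquad \|Rf\|_\infty\le4\|f\|.\tag{6}$$

Write $z_t=P^t1=x_t\pi+d_t$ with $d_t\in V$. Then $x_0=1$ and $|d_0|\le1_F$, and

$$d_t=R^td_0,\qquad x_{t+1}=x_t+\lambda^{-1}\langle d_t\rangle=\lambda^{-1}\langle z_t\rangle.$$

From $1\ge\lambda\pi$ we get $z_t\ge\lambda\pi$, so $x_t\ge1/2$. Also $x_t\le(\lambda/\mu)x_{t+1}$, where $\lambda/\mu\le\min(2,1+2\gamma)$. The limit $x_\infty$ exists.

By (1), $D(\mathbf r(t),\mathbf r_p)\le3e_t$, where $e_t=\|d_t\|/x_t$. We must show that $e_t\le C\Gamma_t$.

For $f\in V$, positivity gives $|P^tf|\le\|f\|_\infty z_t$. Evaluating this on $E$ by (4) yields

$$\lambda^{-1}\Big|\sum_{k<t}\langle R^kf\rangle\Big|\le x_t\|f\|_\infty.\tag{7}$$

Sending the time in (7) to infinity with $f=d_t$, we obtain

$$|x_\infty-x_t|\le x_\infty\|d_t\|_\infty.\tag{8}$$

**Step 1: there are at most two slow modes.** Put $R$ in upper triangular Schur form, and give each index the squared Euclidean norm of its column as a weight. The total weight is below $2$.

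Take a maximal initial block of weight at most $2/3$, call the next index exceptional, and repeat on the remaining indices. Each block together with its exceptional index weighs more than $2/3$. So there are at most two exceptional indices, and at most three other diagonal blocks, each of norm at most $\sqrt{2/3}$.

Let $\theta_1,\theta_2$ be the exceptional diagonal entries, with missing ones set to zero and $|\theta_2|\le|\theta_1|<1$. By (6),

$$|\theta_2|\le1-\gamma/6 .$$

All remaining eigenvalues have modulus at most $\sqrt{2/3}<5/6$.

Block back-substitution expresses $(I-wR)^{-1}$ through a bounded number of products, each containing any given diagonal resolvent at most once. Hence $(1-\theta_1w)(1-\theta_2w)(I-wR)^{-1}$ is analytic and bounded by $C$ on $|w|\le10/9$. With $q=9/10$, Cauchy's estimate gives

$$\|(R-\theta_1)(R-\theta_2)R^k\|\le Cq^k.\tag{9}$$

Dividing the bounded analytic function by its two scalar factors also gives $\|R^t\|\le C(t+1)$. By (4), $\|P^t\|\le C(t+1)^2$.

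Factoring $R^j-\theta_i^j$ and summing (9) gives

$$\|(R^j-\theta_1^j)(R^j-\theta_2^j)R^k\|\le C\sum_{a,b\ge0}q^{k+a+b}\le Cq^k.$$

Therefore, for $p=1,2$ and $j\ge1$,

$$\|d_{k+2j}\|_p\le2|\theta_1|^j\|d_{k+j}\|_p+|\theta_1|^{2j}\|d_k\|_p+Cq^k.\tag{10}$$

**Step 2: a first bound.** We claim that

$$e_t\le C(\gamma+1/t)\qquad(t\ge1).\tag{11}$$

This is immediate for $t\le3$. On $F$ we have $|d_k|\le z_k+x_k\pi$, so

$$\|d_k\|_1\le\lambda(x_{k+1}-x_k)+2\eta x_k.$$

For $t\ge4$, let $J=\lfloor\min(t/4,1/\gamma)\rfloor$. If $t-2J\le k\le t$, then $x_k\le(1+2\gamma)^{2J}x_t\le Cx_t$. Since $\eta J\le1$, summation gives

$$\sum_{k=t-2J}^{t-1}\|d_k\|_1\le Cx_t .$$

Average (10), with $p=1$ and $k=t-2j$, over $1\le j\le J$. This gives

$$\|d_t\|_1\le Cx_t/J+Cq^{t/2}\le C(\gamma+1/t)x_t.$$

By (6), $\|d_t\|^2\le4\|d_t\|_1\|d_{t-1}\|$. Hence $e_t^2\le C(\gamma+1/t)e_{t-1}$. Because $\gamma+1/(t-1)\le2(\gamma+1/t)$, induction proves (11).

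**Step 3: one very slow mode.** Suppose that $|\theta_1|>1-c_0\gamma$. The absolute constant $c_0<1/20$ is fixed at the end of this step, and no constant before that point depends on it.

By Step 1, $\theta=\theta_1$ is a simple eigenvalue that strictly dominates the others in modulus. It is therefore real. Let $v$ be a real unit eigenvector, and put $\sigma=\langle v\rangle$.

*The eigenvalue is positive.* We first bound $(I+B)^{-1}$. Let $(I+B)u=f$ with $u\in V$, and let $a_\pm$ be the fractions of persons on which $\pm u>0$. By (2),

$$\|u^\pm\|\le\|f\|+\frac{\sqrt{a_\pm}}\lambda\|u^\mp\|.$$

Each coefficient $\sqrt{a_\pm}/\lambda$ is at most $\sqrt2$. Their product is at most $\nu/(2\lambda^2)=1-\gamma$, because $a_++a_-\le\nu$. It follows that $\|(I+B)^{-1}\|\le4/\gamma$.

As a proper principal block of the irreducible matrix $P$, the matrix $B$ has spectral radius below one. Also $B\pi_F\le\pi_F$. So the alternating series

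$$g=(I+B)^{-1}\pi_F=\sum_k(-B)^k\pi_F$$

satisfies $0\le g\le\pi_F$. By (4),

$$v=(1+\theta)(I+B)^{-1}v+\lambda^{-1}\sigma g .$$

If $\theta<0$, the first term has norm at most $4c_0$. Taking averages gives $|\sigma|\le4c_0+|\sigma|\eta/\lambda$, so $|\sigma|\le8c_0$. Taking norms then gives $1\le20c_0$, a contradiction.

*The eigenvector has a substantial mean.* Choose the sign of $v$ so that $v^+$ is supported on a fraction at most $\nu/2$ of the persons. By (6), $\|v\|_\infty\le5$. Multiply $\lambda\theta v=Tv-\sigma\pi$ by $v^+$ and average. Since $Tv\le\|v^+\|$ by (2), we get

$$\lambda\theta\|v^+\|^2\le\sqrt{\nu/2}\,\|v^+\|^2+5|\sigma|\eta .$$

Now $\sqrt{\nu/2}\le\lambda(1-\gamma/2)$, $\theta\ge1-\gamma/20$ and $\eta\le2\lambda\gamma/3$. Hence $\|v^+\|^2\le8|\sigma|$. On the other hand,

$$1=\|v\|^2\le5\|v\|_1\le5(2\|v^+\|+|\sigma|).$$

Thus $|\sigma|\ge c_1$ for an absolute constant $c_1>0$.

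*The mode accumulates.* Let $\Pi$ be the spectral projection of $R$ onto $v$, and put $M=\|\Pi\|\ge1$. The operators $Y_k=(R-\theta_2)R^k$ satisfy $\|Y_{k+1}-\theta Y_k\|\le Cq^k$ by (9), and $\theta^{-k}Y_k\to(\theta-\theta_2)\Pi$. Since $\theta\ge0.95$, summing the tail gives

$$\|Y_k-\theta^k(\theta-\theta_2)\Pi\|\le Cq^k.$$

Equivalently, $Z_k=R^k-\theta^k\Pi$ satisfies $\|Z_{k+1}-\theta_2Z_k\|\le Cq^k$. Therefore

$$\|Z_k\|\le CM(1-\gamma/20)^k,\qquad \|R^k\|\le CM\theta^k .$$

Choose a real unit vector $u\in V$ with $\|\Pi u\|=M$, and apply (7) to $f=Ru$. With $S_t=\theta+\dots+\theta^t$, this gives

$$4x_t\ge M(c_1S_t-C_1/\gamma)$$

for an absolute constant $C_1$.

For $k\le1/(c_0\gamma)$ we have $\theta^k\ge1/4$. So $S_t\ge1/(8c_0\gamma)$ whenever $t\ge1/(c_0\gamma)$. Now fix $c_0<1/20$ with $c_0\le c_1/(16C_1)$. For such $t$ we obtain $x_t\ge c_1MS_t/8$, and hence $e_t\le C\theta^t/S_t$. For smaller $t\ge1$, the same bound follows from (11) and $\theta^t\ge1/4$. Since $\theta\le\kappa$,

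$$e_t\le\frac{C}{1+\kappa^{-1}+\dots+\kappa^{-(t-1)}}\qquad(t\ge1).\tag{12}$$

**Step 4: no very slow mode.** Suppose that $|\theta_1|\le1-c_0\gamma$. We first show that $x_t$ cannot greatly overshoot its limit.

Put $h_t=\sum_{a+b=t-1}\theta_1^a\theta_2^b$, summed over $a,b\ge0$. Then

$$|h_t|\le6/\gamma,\qquad(1-|\theta_1|)|h_t|\le1,\qquad|\theta_1-\theta_2|\,|h_t|\le2 .$$

Let $p_k=x_{k+2}-(\theta_1+\theta_2)x_{k+1}+\theta_1\theta_2x_k$. By (9), $|p_{k+1}-p_k|\le Cq^k$. Thus $p_\infty=(1-\theta_1)(1-\theta_2)x_\infty$ is bounded by $C$, and $|p_k-p_\infty|\le Cq^k$. Solving the recurrence gives

$$x_t-x_\infty=(1-x_\infty)\big[\theta_1^t+(1-\theta_1)h_t\big]+(x_1-1)h_t+\sum_{k\le t-2}h_{t-1-k}(p_k-p_\infty).$$

Hence $x_t\le2x_\infty+x_\infty|1-\theta_1||h_t|+C/\gamma$.

If $|1-\theta_2|\ge1/10$, the bound on $p_\infty$ makes the middle term at most $C/\gamma$. Otherwise, $\theta_1$ and $\theta_2$ are the only eigenvalues of modulus above $0.9$. They are then both real or complex conjugates, and $\operatorname{Re}\theta_2>0$. In either case

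$$|1-\theta_1|\le1-|\theta_1|+2|\theta_1-\theta_2|,$$

so the middle term is at most $5x_\infty$. We have shown that

$$x_t\le C(x_\infty+1/\gamma).\tag{13}$$

We next claim that $\|d_t\|\le C\gamma x_\infty$ for $t\ge2/\gamma$. If $\gamma x_\infty\ge1$, this follows from (11) and (13). Otherwise those two bounds give $\|d_{t-1}\|\le C$. Then (6) and (8) give $x_t\le Cx_\infty$, and (11) again proves the claim.

For $t\ge4/\gamma$, apply (10) with $p=2$, $j=\lfloor t/4\rfloor$ and $k=t-2j$. It yields

$$\|d_t\|\le C\gamma x_\infty e^{-c\gamma t}+Cq^{t/2}\le C\gamma x_\infty e^{-c\gamma t}.$$

Consequently $|x_t-x_\infty|\le2\sum_{k\ge t}\|d_k\|\le x_\infty/2$ once $t\ge C/\gamma$. For these times, $e_t\le C\gamma e^{-c\gamma t}$. Using (11) for earlier times, we obtain an absolute constant $c_2>0$ such that

$$e_t\le\frac Ct\,e^{-c_2\gamma t}\qquad(t\ge1).\tag{14}$$

**Step 5: conclusion.** Let $\kappa_0=e^{-c_2/2}$.

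If $\kappa\le\kappa_0$, then (5) and $\|d_0\|\le\sqrt\nu\le\kappa$ give $e_t\le2\kappa^{t+1}\le C\Gamma_t$.

If $\kappa>\kappa_0$, the case $t=0$ is trivial, and the right side of (12) is at most $C\Gamma_t$. So is the right side of (14). For $\kappa=1$ this is immediate. For $\kappa<1$, we have $\gamma\ge1-\kappa^2/2\ge1/2$, so $e^{-c_2\gamma t}\le\kappa^t$, while $\Gamma_t\ge\kappa^{t+1}/(t+1)$.

This proves the upper bound in Result 1(a). ∎
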